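# Near-Tight Query Complexity of Active Learning with Adversarially Corrupted Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that may compare two examples, as well as label them, needs only logarithmically many queries on any class of finite inference dimension (Kane et al., 2017). This saving rests on logical inference, which a single wrong answer can derail. Hopkins, Kane and Lovett (2020) left open whether it survives agnostic or adversarial noise.

We resolve this question by determining the worst-case query complexity, up to logarithmic factors, at all noise levels. Suppose the class has inference dimension $k$, and an adversary corrupts a $\nu$ fraction of the labels and a $\mu^2$ fraction of the pairwise comparisons. Excess error $\varepsilon$ then costs

$$
\widetilde\Theta\left(r^2+kr\Big(1+\frac{\min\{\nu,\mu\}}{\varepsilon}\Big)+\frac k\varepsilon\min\big\{1,\mu\sqrt{ks}\big\}\right)
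$$

queries, where $r=1+\nu/\varepsilon$ and $s=\min\{k,r,1+\mu^2/\varepsilon^2\}$. For $\nu=O(\varepsilon)$, the noiseless cost $\widetilde O(k)$ persists until a fraction of about $\varepsilon^2/k$ of the comparisons is corrupted, and no further. We also give a learner that never disagrees with the target and abstains with probability $O(\nu+k\mu)$. This rate is optimal, and the learner runs in polynomial time for halfspaces of bounded bit complexity.

## 1 Introduction

Label queries alone do not help active learning of many basic classes. Even half-planes can require $\Omega(1/\varepsilon)$ labels (Dasgupta, 2004). Kane et al. (2017) showed that this changes if the classifier is the sign of a score $f$ and the learner may also ask which of two examples scores higher. Their learner sorts a small sample, deduces the labels of a constant fraction of the distribution, and recurses on the rest. Its cost is governed by the *inference dimension* $k$, which is at most 7 for half-planes and $O(d'\log(d'B))$ for halfspaces over $\{1,\dots,B\}^{d'}$.

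Deduction is fragile, since one wrong constraint can force many wrong conclusions. Hopkins, Kane, Lovett and Mahajan (2020) handled Massart and Tsybakov noise, where each answer is more likely right than wrong and errors can be averaged out. An adversary, however, can make every answer about some region false. Hopkins, Kane and Lovett (2020, Section 6.3) describe the agnostic and adversarial settings as completely open, and ask whether inference is robust to them.

Table 1 lists the earlier bounds. Here $d$ is the VC dimension, $\theta$ the disagreement coefficient and $\mathfrak s$ the star number. None of the adversarial bounds gives an exponential saving even for half-planes, where $\theta$ can be of order $1/\varepsilon$ and $\mathfrak s=\infty$.

| Work | Noise | Queries |
|---|---|---|
| Kane et al. (2017) | none | $\widetilde O(k)$ |
| Hopkins, Kane, Lovett and Mahajan (2020) | Massart, margin $\lambda$ | $\widetilde O(k\lambda^{-10})$ |
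| Xu et al. (2017) | adversarial, $\nu,\mu=O(\varepsilon)$ | $\widetilde O(d\theta)$ |
| Hanneke (2025), labels only | adversarial | $\widetilde O(d\nu^2/\varepsilon^2+d\min\{\mathfrak s,1/\varepsilon\})$ |
| Zhang and Zhou (2025), labels only | adversarial, $\nu=O(\varepsilon/d)$ | $\widetilde O(\mathfrak s)$ |

*Table 1: Earlier upper bounds.*

Our starting point is a device that Zhang and Zhou (2025) built for active multi-distribution learning. They make a *reliable* learner, one that abstains rather than errs, tolerate adversarial labels by running it on many small subsamples and taking a thresholded vote. They shrink the abstention region geometrically, and then hand what is left to an ordinary learner. Inference with comparisons is also a reliable learner, which suggests the following question:

> *Can inference with comparisons be made robust to an adversary, and how much corruption can any learner tolerate?*

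### 1.1 Our Contributions

1. For $\varepsilon\gtrsim\nu+k\mu$, we give a reliable learner that abstains with probability at most $\varepsilon$ and makes $\widetilde O(k)$ queries (Section 4). No reliable learner tolerates more noise, even for halfspaces (Section 6.1).

2. For smaller $\varepsilon$, no subsample need be clean, and voting fails. We continue to shrink the abstention region by deleting suspect points from the sample until further deletions stop helping. This yields the upper bound stated in the abstract (Section 5).

3. We prove that every term of that bound is necessary, including for improper learners (Section 6).

Table 2 shows three special cases. The first exhibits a gap between the two learning goals. With $\widetilde O(k)$ queries, ordinary learning tolerates about $\varepsilon^2/k$ corrupted comparisons, whereas reliable learning tolerates only about $\varepsilon^2/k^2$.

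| Regime | Query complexity |
|---|---|
| $\nu=O(\varepsilon)$ | $\widetilde\Theta\big(k+\frac k\varepsilon\min\{1,\mu\sqrt k\}\big)$ |
| $\mu=O(\varepsilon/\sqrt k)$ | $\widetilde\Theta(r^2+kr)$ |
| $\mu=1$ (arbitrary comparisons) | $\widetilde\Theta(kr^2+k/\varepsilon)$ |

*Table 2: Special cases of our matching bounds, with $r=1+\nu/\varepsilon$.*

## 2 Related Work

**Learning with Comparisons.** Inference dimension, and the scheme of inferring and recursing, are due to Kane et al. (2017). The closest adversarial result is that of Xu et al. (2017). They use noisy comparisons to label a sample cheaply, through the Quicksort analysis of Ailon and Mohri (2008), and we use that analysis too. Their noise condition is weaker than ours, as it constrains only pairs with opposite true labels. It therefore permits no inference from the order within a label class, and their total query count depends on $\theta$. Edelman and Goel (2026) apply inference dimension against an adversary that injects correctly labeled points, which is a different problem.

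**Reliable and Agnostic Active Learning.** Reliable and probably useful learning goes back to Rivest and Sloan (1988). The thresholded vote in Section 4, and the plan of shrinking an abstention region before finishing with an ordinary learner, come from Zhang and Zhou (2025). Hanneke and Yang (2015) developed the minimax theory for label queries. Hanneke (2025) obtained the optimal leading term $d\nu^2/\varepsilon^2$ by isolating a noisy region of mass $O(\nu)$. Our last stage borrows that idea. We implement it with the abstention loss of Chow (1970), the exponential mechanism (McSherry and Talwar, 2007), and the fact that private algorithms generalize (Dwork et al., 2015). Our lower bounds use a soft-covering argument in the spirit of Wyner (1975).

## 3 Problem Definition and Notations

Let $\mathcal F$ be a class of real functions on $\mathcal X$. For $f\in\mathcal F$, let $h_f(x)=+1$ if $f(x)\ge0$ and $h_f(x)=-1$ otherwise. Let $d$ be the VC dimension of $\mathcal H=\{h_f:f\in\mathcal F\}$. We ignore measurability issues.

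An *instance* is a distribution $D$ over $\mathcal X\times\{\pm1\}$, with marginal $P$, together with a possibly randomized oracle $\mathrm{Cmp}:\mathcal X^2\to\{-1,0,1\}$. Write $L(h)=\Pr_D[h(x)\ne y]$. We call $f^*\in\mathcal F$ a *$(\nu,\mu)$-target* if $h^*=h_{f^*}$ satisfies $L(h^*)\le\nu$ and

$$
\Pr_{x,x'\sim P}\big[\mathrm{Cmp}(x,x')\ne\operatorname{sgn}(f^*(x)-f^*(x'))\big]\le\mu^2 .
$$

Nothing else is assumed about the errors. If $R$ has mass $p>0$, then $f^*$ is a $(\nu/p,\mu/p)$-target for the conditional distribution $D|_R$.

The learner knows $\mathcal F,k,\nu,\mu$ and draws iid examples $(x_i,y_i)$ whose labels are hidden. One query reveals $y_i$, or $\mathrm{Cmp}(x_i,x_j)$ for some $i<j$. Given the points, distinct pairs are answered independently, and a repeated query returns the same answer. Unlabeled data are free, so we let the learner evaluate probabilities under $P$.

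For every instance and every $(\nu,\mu)$-target, the learner must output $\hat h$ with $L(\hat h)\le L(h^*)+\varepsilon$ with probability at least $1-\delta$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(k/(\varepsilon\delta))$. The letter $C$ denotes a sufficiently large absolute constant.

A *record* $T$ is a list of points with a label for each and a weak order on them (ties are allowed). It is *consistent* if some $f\in\mathcal F$ induces these labels and this order, and *truthful* if $f^*$ does. For consistent $T$, set $g_T(x)=y$ if every $f$ inducing $T$ has $h_f(x)=y$, and $g_T(x)=0$ if there is no such $y$. In the first case we say that $T$ *infers* $x$. For inconsistent $T$, set $g_T\equiv0$. We use two facts throughout:

- **Soundness.** If $T$ is truthful, then $g_T(x)\in\{0,h^*(x)\}$ for all $x$.
- **Monotonicity.** If $T$ is consistent and $T'$ arises from it by deleting points, then $T'$ is consistent, and $g_T(x)=g_{T'}(x)$ whenever $g_{T'}(x)\ne0$.

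The class has *inference dimension at most $k$* if, for every $f\in\mathcal F$, every list of $k$ points contains one that is inferred by the record that $f$ induces on the others.

Our only sorting routine is randomized Quicksort. It splits the points into those below, tied with and above a uniformly random pivot, and recurses on the first and last parts. *Strict* Quicksort treats the answer $0$ as $+1$ and outputs a linear order.

## 4 Large ε Regime

We first consider noise that is small compared with the target error.

**Assumption 1.** $\varepsilon\ge10^6(\nu+k\mu)$.

Inference needs about $k$ points. A direct use of subsample voting would ask for all their labels to be right, and so would tolerate only $\nu\lesssim\varepsilon/k$. Algorithm 1 avoids this loss. It uses the labels only to estimate how many points are positive, and lets the order decide which ones they are.

**Algorithm 1: Draft**

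1. Draw $N=2000k$ examples, query their labels, and sort them by Quicksort. Let $n_+$ and $n_-$ count the observed labels.
2. List the points from top to bottom, breaking ties arbitrarily. Label the top $\max\{n_+-2k,0\}$ points $+1$ and the bottom $\max\{n_--2k,0\}$ points $-1$. Discard the others.
3. Return the record $T$ formed by the kept points, these labels and the Quicksort order.

The next lemma strengthens the coverage argument of Kane et al. (2017) so that it withstands deletions chosen after seeing the sample.

**Lemma 1.** With probability at least $1-2^{-100k}$ over $N=2000k$ iid points, the truthful record of every sublist of at least $N-10k$ points infers a region of mass at least $3/4$.

Let $W$ be the number of wrong answers among all $\binom N2$ pairs, whether queried or not.

**Lemma 2.** Draft returns a record with at least $N-4k$ points. If at most $k$ observed labels are wrong and $W\le k$, then $T\setminus B^*$ is truthful for some $B^*\subseteq T$ with $|B^*|\le W$.

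Under Assumption 1, most drafts have $W=0$, and a vote removes the influence of the others.

**Algorithm 2: Reliable learning, large ε regime**

1. Set $g\equiv0$, $t=\lceil\log_2(1/\varepsilon)\rceil$ and $m=\lceil100\ln(t/\delta)\rceil$.
2. Repeat at most $t$ times, while $R=\{x:g(x)=0\}$ has mass greater than $\varepsilon$:
   - Run Draft $m$ times on $D|_R$, obtaining $T_1,\dots,T_m$.
   - For $x\in R$, set $g(x)=y$ if more than $m/10$ of the values $g_{T_i}(x)$ equal $y$ and at most $m/10$ equal $-y$.
3. Return $g$.

**Theorem 3.** Let $\varepsilon,\delta\in(0,1)$ and suppose Assumption 1 holds. With probability at least $1-\delta$, the output of Algorithm 2 satisfies (1) $g(x)\in\{0,h^*(x)\}$ for every $x$, and (2) $P(g=0)\le\varepsilon$. The expected number of queries is $O(k\log(2k)\cdot tm)$.

For halfspaces over rational points, $g_T(x)$ is computed by linear programming. Theorem 3 thus gives a polynomial-time, distribution-free learner for halfspaces over $\{1,\dots,B\}^{d'}$. It makes $\widetilde O(d'\log B)$ queries and tolerates label noise $\nu=\Omega(\varepsilon)$. The proofs for this section are in Appendix A.

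## 5 Small ε Regime

Once the abstention region has mass $p\ll k\mu$, a draft may contain about $(k\mu/p)^2$ wrong comparisons. Reliability is then impossible (Theorem 7), but small excess error is a weaker requirement. A prediction that differs from $h^*$ costs nothing when $h^*$ is itself wrong there.

Algorithm 3 has three stages. The first votes for as long as it can. The second keeps shrinking the region while controlling the mass of points on which it errs and $h^*$ does not. The third learns on the remainder. Write

$$
r=1+\frac\nu\varepsilon,\qquad s_0=\min\Big\{r,\,1+\frac{\mu^2}{\varepsilon^2}\Big\},\qquad s=\min\{k,s_0\},\qquad A=1000\lceil\log_2(2k)\rceil .
$$

**Algorithm 3: Active learning, small ε regime**

Set $p_1=10^6(\nu+k\mu)+\varepsilon$ and $p_2=2000A^2(\nu+\mu\sqrt{ks_0})+\varepsilon$. Throughout, $R=\{g=0\}$ and $p=P(R)$.

1. If $p_1<1$, obtain $g$ from Algorithm 2 with parameters $(p_1,0.01)$. Otherwise set $g\equiv0$.
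2. While $p>p_2$, replace $g$ on $R$ by the output of Prune on $D|_R$ with parameters $(\nu/p,\ \mu/p,\ \varepsilon/(Ap))$.
3. If $p>\varepsilon/2$, label $R$ by Finish on $D|_R$ with parameters $(\nu/p,\ \mu/p,\ \varepsilon/(300p))$. Otherwise label $R$ arbitrarily.

**Theorem 4.** For $\varepsilon,\delta\in(0,1)$, repeating Algorithm 3 and selecting among its outputs gives $L(\hat h)\le L(h^*)+\varepsilon$ with probability at least $1-\delta$. The number of queries is $\widetilde O(Q_1+Q_2+Q_3)$, where

$$
Q_1=r^2,\qquad Q_2=kr\Big(1+\frac{\min\{\nu,\mu\}}\varepsilon\Big),\qquad Q_3=\frac k\varepsilon\min\{1,\mu\sqrt{ks}\}.
$$

The proofs for this section are in Appendix B. In the next two subsections, $(\nu,\mu,\varepsilon)$ are the parameters passed to the subroutine.

### 5.1 Inference from a Corrupted Record

Lemma 2 says that a few deletions make the draft truthful, but we cannot tell which ones. Prune instead seeks a *stable* deletion set, for which no small further deletion removes many errors on a validation sample. The unknown set $B^*$ is one such further deletion, and it removes every error that $h^*$ does not share. Stability therefore shows that there were few of those errors.

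**Algorithm 4: Prune$(\nu,\mu,\varepsilon)$**

Set $\sigma=1+\min\{\nu/\varepsilon,\mu^2/\varepsilon^2\}$, $M=\lfloor AN^2\mu^2\rfloor$, $K=\lfloor AM\sigma\rfloor$ and $n=\lceil(2K\ln(N+1)+\ln A)/\varepsilon\rceil$.

1. Obtain $T$ from Draft. For $J\subseteq T$, write $g_J$ for $g_{T\setminus J}$.
2. Draw and label $n$ fresh examples. Index them $(x_1,y_1),\dots,(x_n,y_n)$ from bottom to top by strict Quicksort.
3. For $0\le t\le n$, let $e_t(J)=|\{i>t:g_J(x_i)=-1,\ y_i=+1\}|$. Call $J$ *$t$-stable* if $T\setminus J$ is consistent, $|J|\le K$, and
$$e_t(J)-e_t(J\cup B)\le\varepsilon n\quad\text{for all }B\subseteq T\text{ with }|B|\le M.$$
4. Let $J_-$ be a $t$-stable set for the smallest possible $t$. Define $J_+$ in the same way with the two labels exchanged and the validation order reversed.
5. Return $g_{J_-\cup J_+}$, or the zero function if either set does not exist.

The cutoff $t$ lets Prune ignore positive labels that the order contradicts. This is why $\sigma$ involves $\mu^2/\varepsilon^2$ as well as $\nu/\varepsilon$.

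**Lemma 5.** Suppose $2000\nu\le1/A$, $K\le k$ and $\varepsilon\le1$. With probability at least $1-6/A$, the output $g$ of Prune satisfies $P(g=0)\le1/4$ and $\Pr_D[g(x)=-y,\ h^*(x)=y]\le8\varepsilon$. The expected number of queries is $\widetilde O(k+(K+1)/\varepsilon)$.

### 5.2 Learning on the Remaining Region

Comparisons remain useful after inference stops. They place $h^*$ within distance $O(\mu)$ of a threshold of the sorted sample, so the plausible classifiers fall into a few tight clusters. Finish finds these clusters, isolates a region $\Delta$ of mass $O(\nu+\varepsilon)$ outside which a fixed classifier is good enough, and minimizes the empirical error inside $\Delta$.

**Algorithm 5: Finish$(\nu,\mu,\varepsilon)$**

Set $r=1+\nu/\varepsilon$ and $\lambda=\varepsilon+\min\{\nu,\mu\}$.

1. Draw $\lceil C(d+1)\ln(2/\varepsilon)/\varepsilon\rceil$ unlabeled points. Let $V_0\subseteq\mathcal H$ contain one classifier for each labeling that $\mathcal H$ induces on them.
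2. Draw and label $n_1=\lceil C\ln(2|V_0|)/\varepsilon\rceil$ examples, and sort them by strict Quicksort. A *threshold labeling* is $+1$ on a top segment and $-1$ below it. Let $V$ contain those $h\in V_0$ with empirical error at most $2\nu+3\varepsilon$ and empirical distance at most $20\mu+3\varepsilon$ from some threshold labeling. Pick $h_0\in V$, and abort if $V$ is empty.
3. For $J\subseteq V$, let $\Delta_J=\{x:h(x)\ne h_0(x)\text{ for some }h\in J\}$. Let $\ell_J(x,y)$ equal $1/4$ for $x\in\Delta_J$, and $\mathbf 1[h_0(x)\ne y]$ otherwise. Draw and label $n_2=\lceil8\ln(1+|V|)/\varepsilon\rceil$ examples $z_i$. Sample $J$ with probability
$$\pi(J)\ \propto\ |V|^{-|J|}\exp\Big(-\tfrac18\textstyle\sum_i\ell_J(z_i)\Big),$$
and set $\Delta=\Delta_J$.
4. If $P(\Delta)>0$, draw and label $n_3=\lceil C(r^2\ln(n_1+1)+r(\lambda/\varepsilon)\ln(2|V|))\rceil$ examples from $D|_\Delta$. Return the empirical error minimizer over $V$ on $\Delta$, and $h_0$ elsewhere.

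**Lemma 6.** For $\varepsilon\le1$, Finish returns $\hat h$ with $L(\hat h)\le L(h^*)+203\varepsilon$ with probability at least $0.94$. The expected number of queries is $\widetilde O(k/\varepsilon+r^2+kr\lambda/\varepsilon)$.

## 6 Lower Bounds

These bounds hold for improper learners that know $P$. Unless stated otherwise, $\delta=1/3$. The proofs are in Appendix C.

### 6.1 Lower Bounds for Halfspaces

**Theorem 7.** For every $k\ge12$, there is a class of linear functions on a subset of $\mathbb R^{O(k)}$, of inference dimension at most $k$, with the following properties. Let $\nu\le1/2$ and $\mu\le1$.

- **(a)** If $\nu,\mu>0$, any learner that meets conclusions (1) and (2) of Theorem 3 with $\delta\le1/4$ must have $\varepsilon=\Omega(\min\{1,\nu+k\mu\})$, however many queries it makes.
- **(b)** If $\varepsilon\le1/32$ and $\mu\sqrt k\ge C\varepsilon$, excess error $\varepsilon$ requires $\Omega(\frac k\varepsilon\min\{1,\mu\sqrt k\})$ queries, even when $\nu=0$.
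- **(c)** If $\varepsilon\le1/32$, excess error $\varepsilon$ requires $\Omega(r^2)$ queries.

The construction has about $k$ blocks whose scores lie on widely separated scales. Only comparisons within a block say more than the labels do. If the blocks have total mass $p$, corrupting all those comparisons costs the adversary only about $p^2/k$.

### 6.2 Lower Bound for All Noise Levels

**Theorem 8.** For all $k\ge12$, $\varepsilon\le1/32$, $\nu\le1/2$ and $\mu\le1$, some class of inference dimension at most $k$ requires $\widetilde\Omega(Q_1+Q_2+Q_3)$ queries.

Here the adversary uses label noise to create decoy blocks. These resemble the blocks that carry the target until many queries have been spent on them. Theorems 4 and 8 together give the characterization in the abstract.

## 7 Conclusion

Inference with comparisons can be made robust to adversarial noise, and we have determined its cost up to logarithmic factors. Our bounds are tight in the worst case over classes of a given inference dimension, and a particular class may be easier. Algorithm 2 is efficient for halfspaces, but Prune and Finish search over exponentially many sets. It is open whether a polynomial-time learner for halfspaces can make $\widetilde O(k)$ queries when $\mu^2$ lies between $\varepsilon^2/k^2$ and $\varepsilon^2/k$. Adapting to unknown noise levels, and treating queries about three or more points, are also open.

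## References

- N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- E. Edelman and S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- M. Hopkins, D. Kane and S. Lovett. The power of comparisons for actively learning linear classifiers. *NeurIPS*, 2020.
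- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- Y. Xu, H. Zhang, K. Miller, A. Singh and A. Dubrawski. Noise-tolerant interactive learning using pairwise comparisons. *NeurIPS*, 2017.
- C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. *COLT*, 2025.

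## Appendix A. Deferred Materials for Section 4

### A.1 Sorting with Corrupted Answers

Throughout, we imagine that the answers to all pairs are drawn in advance. A point is a *true positive* if $h^*(x)=+1$ and a *true negative* otherwise.

**Lemma 9.** Sort $n$ iid points.

- **(a)** Either version of Quicksort makes $O(n\log n)$ comparisons in expectation.
- **(b)** If $W$ pairs have wrong answers, deleting at most $W$ points from the output of Quicksort leaves the order induced by $f^*$.
- **(c)** Let $I$ count the pairs in which strict Quicksort places a true positive below a true negative. Then $\mathbb EI\le\mu^2n^2$.

*Proof.* (a) In a call with $m$ points, suppose $a\ge1$ points are each reported above more than $7m/8$ others. Together they win at most $\binom a2+a(m-a)$ comparisons. Hence $7m/8<m-(a+1)/2$, which gives $a<m/4$. The same holds with "below". So with probability at least $1/2$, both recursive parts have size at most $7m/8$. Each point therefore takes part in $O(\log n)$ calls in expectation.

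(b) Delete the non-pivot point of every wrong comparison that was made. For two surviving points, consider the last call that contains both. Each is the pivot or was compared with it correctly, and they are neither both above nor both below it. Their relation in the output is therefore correct.

(c) A pair with opposite true labels is misoriented only if its answer is wrong. The expected number of such pairs is at most $\binom n2\mu^2$. Apply Lemma 13. ∎

### A.2 Proof of Lemma 1

In a list of points, call an index set *closed* if its truthful record infers no point outside it. The closed sets do not shatter any $k$ indices. Indeed, among $k$ indices some $i$ is inferred from the other $k-1$, so by monotonicity no closed set contains those and omits $i$. By Sauer's lemma, a list of $n'\ge k$ points has at most $(en'/k)^k$ closed sets.

Fix a sublist of $n=1990k$ indices, and let $u$ be the mass that its truthful record fails to infer. Append $m=200k$ fresh points to this sublist. Then $\mathbb E[u^m]$ is the probability that the first $n$ indices form a closed set. By exchangeability,

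$$
\mathbb E[u^m]\le\frac{(2190e)^k}{\binom{n+m}m}\le2^{13k}\,10^{-m}.
$$

Markov's inequality gives $\Pr[u>1/4]\le2^{13k}(0.4)^{200k}\le2^{-251k}$. There are at most $(200e)^{10k}\le2^{91k}$ such sublists, so a union bound applies. Longer sublists are covered by monotonicity. ∎

**Lemma 10.** $d=O(k\log^2(2k))$.

*Proof.* Let $X$ be a shattered set of size $n\ge2$, and let $f\in\mathcal F$. Apply Lemma 1, with $f$ in place of $f^*$, to the uniform distribution on the points of $X$ not yet inferred. After $O(\log n)$ applications, we have $O(k\log n)$ points of $X$ whose record determines $h_f$ on $X$. This record can be encoded with $O(\log n)$ bits per point, by listing the points in order with a label and a tie flag. All $2^n$ labelings occur, so $n=O(k\log^2n)$. ∎

### A.3 Proof of Lemma 2

At most $4k$ points are discarded. Let $B^*$ be the kept points among those deleted in Lemma 9(b). The order on $T\setminus B^*$ is correct.

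The sample has at least $n_+-k$ true positives, and at least $n_+-2k$ of them survive the deletion. Each of these is listed above every surviving true negative. So no surviving true negative is among the top $n_+-2k$ points, and none is labeled $+1$. The argument for the label $-1$ is symmetric. ∎

### A.4 Proof of Theorem 3

Consider a round with $p=P(R)>\varepsilon$. Call a draft *good* if it has at most $k$ wrong labels, has $W=0$, and satisfies the conclusion of Lemma 1 for $D|_R$. By Markov's inequality and Assumption 1, a draft fails to be good with probability at most

$$
2000\,\frac\nu p+\frac{N^2\mu^2}{2p^2}+2^{-100k}<0.01 .
$$

By Hoeffding's inequality, with probability at least $1-\delta/t$ at most $m/10$ drafts are not good. Assume this holds in every round.

A good draft is truthful by Lemma 2. The label $-h^*(x)$ therefore never receives more than $m/10$ votes, which proves (1).

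If $x\in R$ stays unlabeled, at least $0.8m$ good drafts abstain on it. Each good draft abstains on at most a quarter of $R$. So at most a fraction $(1/4)/0.8<1/2$ of $R$ stays unlabeled, and $t$ rounds prove (2). The query bound follows from Lemma 9(a). ∎

An efficient implementation replaces the test $P(R)>\varepsilon$ by a test of whether $R$ contains more than a $3\varepsilon/4$ fraction of $O(\varepsilon^{-1}\log(2t/\delta))$ fresh unlabeled points. Except with probability $\delta$, the loop then continues only when $p\ge\varepsilon/2$, and the test stops it only when $p\le\varepsilon$. The displayed bound still holds for $p\ge\varepsilon/2$, and rejection sampling from $R$ takes $O(1/\varepsilon)$ expected draws per example.

## Appendix B. Deferred Materials for Section 5

### B.1 Proof of Lemma 5

Each of the following six events fails with probability at most $1/A$.

1. The draft has at most $k$ wrong labels.
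2. The draft has $W\le M$.
3. The conclusion of Lemma 1 holds for the draft.
4. The validation sample has at most $A\nu n$ wrong labels.
5. The validation order has $I\le A\mu^2n^2$.
6. For every $J\subseteq T$ with $|J|\le2K$: if $\Pr_D[g_J(x)=-y,\ h^*(x)=y]>8\varepsilon$, then more than $4\varepsilon n$ validation examples lie in this event.

Events 1, 2, 4 and 5 follow from Markov's inequality and Lemma 9(c). Event 3 uses $2^{-100k}\le1/A$. For event 6, condition on $T$. There are at most $(N+1)^{2K}$ sets $J$, and each fails with probability at most $e^{-\varepsilon n}$ by the Chernoff bound.

Assume all six events. Since $M\le K\le k$, Lemma 2 gives $B^*$ with $|B^*|\le M$ and $T\setminus B^*$ truthful.

**A stable set exists.** Let $t_0$ be the largest $t\le n$ such that $x_1,\dots,x_t$ contain at most $\varepsilon n$ true positives. Every true negative with index greater than $t_0$ lies above more than $\varepsilon n$ true positives. By event 5, there are at most $A\mu^2n/\varepsilon$ such true negatives.

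By soundness, each example counted by $e_{t_0}(B^*)$ is one of these true negatives and has a wrong label. Hence

$$
e_{t_0}(B^*)\le An\min\{\nu,\mu^2/\varepsilon\}=A(\sigma-1)\,\varepsilon n .
$$

Start from $J=B^*$. While some $B$ with $|B|\le M$ lowers $e_{t_0}$ by more than $\varepsilon n$, add it to $J$. This stops after at most $A(\sigma-1)$ steps, with $|J|\le M(1+A(\sigma-1))\le AM\sigma$. The resulting set is $t_0$-stable. Thus $J_-$ exists and is $t$-stable for some $t\le t_0$.

**Errors.** The record $T\setminus(J_-\cup B^*)$ is truthful, so $g_{J_-\cup B^*}$ never predicts $-1$ on a true positive. By monotonicity, it predicts $-1$ only where $g_{J_-}$ does. The number of indices $i>t$ with $g_{J_-}(x_i)=-1$ and $y_i=h^*(x_i)=+1$ is therefore at most

$$
e_t(J_-)-e_t(J_-\cup B^*)\le\varepsilon n .
$$

The indices $i\le t$ contribute at most another $\varepsilon n$, because $t\le t_0$. The symmetric statements hold for $J_+$.

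Let $J=J_-\cup J_+$. By monotonicity, each nonzero prediction of $g_J$ agrees with both $g_{J_-}$ and $g_{J_+}$. So at most $4\varepsilon n$ validation examples have $g_J(x_i)=-y_i$ and $h^*(x_i)=y_i$. Event 6 gives the error bound.

**Coverage.** The record $T\setminus J$ is consistent. It contains the truthful record $T\setminus(J\cup B^*)$, which has at least $N-4k-2K-M\ge N-7k$ points. Event 3 and monotonicity give $P(g_J=0)\le1/4$.

The query bound follows from Lemma 9(a). ∎

### B.2 Proof of Lemma 6

**Steps 1 and 2.** By Lemma 14, with probability at least $0.99$ some $h^\circ\in V_0$ has $P(h^\circ\ne h^*)\le\varepsilon$. Sauer's lemma and Lemma 10 give $\ln|V_0|=\widetilde O(k)$.

With probability at least $0.99$, the sorted sample has $I\le100\mu^2n_1^2$. Take the threshold labeling with as many positives as $h^*$. If $a$ true positives lie below this threshold, then $a$ true negatives lie above it, and $a^2\le I$. So $h^*$ is within empirical distance $20\mu$ of this labeling.

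Consider the events $\{h(x)\ne y\}$ and $\{h(x)\ne h'(x)\}$ for $h,h'\in V_0\cup\{h^*\}$. By the Chernoff bound, with probability at least $0.99$, the probability $a$ and the empirical frequency $\hat a$ of every such event satisfy $a\le2\hat a+\varepsilon$ and $\hat a\le2a+\varepsilon$.

It follows that $h^\circ\in V$ and that $L(h)\le4\nu+7\varepsilon$ for all $h\in V$. Assign each $h\in V$ to a nearest threshold labeling. This splits $V$ into at most $n_1+1$ clusters, and within a cluster

$$
P(h\ne h')\le\min\{80\mu+13\varepsilon,\ 8\nu+14\varepsilon\}\le80\lambda .
$$

Condition on these outcomes. Write $L(h;S)=\Pr_D[h(x)\ne y,\ x\in S]$.

**Step 3** is analyzed by the following lemma.

**Lemma 11.** $\mathbb E\,P(\Delta)\le50(\nu+\varepsilon)$ and $\mathbb E\big[(L(h_0;\Delta^c)-L(h^\circ;\Delta^c))_+\big]\le2\varepsilon$.

*Proof.* Hats denote averages over $z_1,\dots,z_{n_2}$. Replacing one example changes each $\pi(J)$ by a factor of at most $e^{1/4}$. Let $\phi(J,z)\ge0$ be any function that does not depend on the sample. Replacing $z_i$ inside $\pi$ by an independent copy, and averaging over $i$, gives

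$$
e^{-1/4}\,\mathbb E\,\hat\phi(J)\ \le\ \mathbb E\,\mathbb E_{z\sim D}\,\phi(J,z)\ \le\ e^{1/4}\,\mathbb E\,\hat\phi(J).\tag{1}
$$

We have $\sum_J|V|^{-|J|}\le e$, and the normalizer of $\pi$ is at least the weight of the empty set. Hence

$$
\mathbb E_{J\sim\pi}\exp\big(n_2(\hat\ell_J-\hat\ell_\emptyset)/8\big)\le e .
$$

By Jensen's inequality, $\mathbb E\hat\ell_J\le L(h_0)+8/n_2\le4\nu+9\varepsilon$. Since $\mathbf 1[x\in\Delta_J]\le4\ell_J$, inequality (1) gives the first claim.

For the second claim, let $G(J)=\hat\ell_J-\hat\ell_{J\cup\{h^\circ\}}$. If $h^\circ\in J$, then $G(J)=0$. Otherwise

$$
\pi(J)\,e^{n_2G(J)/8}=|V|\,\pi(J\cup\{h^\circ\}).
$$

Summing over $J$ gives $\mathbb E_{J\sim\pi}\,e^{n_2G(J)_+/8}\le1+|V|$. By Jensen's inequality, $\mathbb EG_+\le\varepsilon$.

Let $U_J=\{h^\circ\ne h_0\}\setminus\Delta_J$, and put

$$
a(J)=\Pr_D[x\in U_J,\ y\ne h_0(x)],\qquad b(J)=\Pr_D[x\in U_J,\ y=h_0(x)].
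$$

Then $G=\frac34\hat a-\frac14\hat b$, and $a-b=L(h_0;\Delta_J^c)-L(h^\circ;\Delta_J^c)$. The indicator $\chi=\mathbf 1[a(J)>b(J)]$ depends only on $J$. Applying (1) twice,

$$
\mathbb E[\chi a]\le e^{1/4}\,\mathbb E[\chi\hat a]\le e^{1/4}\Big(\tfrac43\varepsilon+\tfrac13\mathbb E[\chi\hat b]\Big)\le2\varepsilon+\tfrac13e^{1/2}\,\mathbb E[\chi b]\le2\varepsilon+\mathbb E[\chi b].
$$

This is the second claim. ∎

By Markov's inequality, with probability at least $0.98$ we have both $q:=P(\Delta)\le5000(\nu+\varepsilon)$ and $L(h_0;\Delta^c)\le L(h^\circ;\Delta^c)+200\varepsilon$.

**Step 4.** Estimate $L(h;\Delta)$ by $q$ times the empirical error of $h$. Fix one representative in each cluster. For any $h\in V$, the rescaled loss difference between $h$ and its representative is bounded by $q$ and has second moment at most $80q\lambda$.

Apply Hoeffding's inequality to the representatives and Bernstein's inequality to the differences. With probability at least $0.99$, every estimate is accurate to within

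$$
O\left(q\sqrt{\frac{\ln(n_1+1)}{n_3}}+\sqrt{\frac{q\lambda\ln(2|V|)}{n_3}}+\frac{q\ln(2|V|)}{n_3}\right)\le\varepsilon .
$$

Hence $L(\hat h)\le L(h^\circ)+202\varepsilon\le L(h^*)+203\varepsilon$. The failure probabilities sum to at most $0.06$. The expected number of queries is $O(n_1\log n_1+n_2+n_3)$. ∎

### B.3 Proof of Theorem 4

We let Algorithm 3 abort if stage 1 leaves $p>p_1$, or if a call to Prune fails to divide $p$ by at least 4.

**Correctness.** Stage 1 succeeds with probability at least $0.99$ by Theorem 3. Since $p_1\le kp_2$, stage 2 has at most $A/1000$ rounds.

In a round with mass $p>p_2$, we have $2000\nu/p\le1/A$. The internal parameters of Prune satisfy $\sigma\le A^2s_0$ and

$$
K\le A^4N^2\mu^2s_0/p^2\le k(p_2/p)^2\le k.\tag{2}
$$

So Lemma 5 applies, and all rounds succeed with probability at least $0.994$.

Each round labels a region on which $\{g(x)=-y,\ h^*(x)=y\}$ has mass at most $8\varepsilon/A$ under $D$. The excess error over all regions labeled in stages 1 and 2 is therefore at most $\varepsilon/100$. By Lemma 6, stage 3 adds at most $203\varepsilon/300$ with probability at least $0.94$. The total excess error is below $\varepsilon$.

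**Query complexity.** Let

$$
\bar p=\min\{1,p_1,p_2\}=\widetilde O\big(\nu+\varepsilon+\min\{1,\mu\sqrt{ks}\}\big).
$$

Stage 1 costs $\widetilde O(k)$. Stage 2 runs only if $\bar p=p_2$. By (2) and $p_2<p\le kp_2$, each of its rounds costs

$$
\widetilde O\big(k+(K+1)p/\varepsilon\big)=\widetilde O(k\bar p/\varepsilon).
$$

Stage 3 starts with $p\le\bar p$. The ratios $\nu/\varepsilon$ and $\mu/\varepsilon$ change only by a constant factor in the call to Finish, so this stage costs $\widetilde O(k\bar p/\varepsilon+Q_1+Q_2)$.

Finally, $k\bar p/\varepsilon=\widetilde O(Q_2+Q_3)$. Stopping at 100 times this bound on the expected cost gives a fixed query budget and success probability at least $0.9$.

**Confidence.** Run the algorithm $m=\lceil\ln(2/\delta)\rceil$ times with accuracy $\varepsilon/2$. With probability at least $1-\delta/2$, the best output $h_b$ has $L(h_b)\le L(h^*)+\varepsilon/2$.

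Let $\kappa=1/(10r)$. For each pair $h,h'$ of outputs, label $O(r^2\log(2m/\delta))$ examples from their disagreement region. With probability at least $1-\delta/2$, this gives estimates $\hat E(h,h')$ of all differences $L(h)-L(h')$, each with error at most

$$
\kappa P(h\ne h')\le\kappa\,(L(h)+L(h')).
$$

Return the output $h$ that minimizes $\max_{h'}\hat E(h,h')$. For $h_b$, this maximum is at most $2\kappa L(h_b)$. So the selected $h$ satisfies

$$
(1-\kappa)L(h)-(1+\kappa)L(h_b)\le2\kappa L(h_b).
$$

Hence $L(h)\le(1+5\kappa)L(h_b)\le L(h_b)+\varepsilon/2$. ∎

## Appendix C. Deferred Materials for Section 6

In each query lower bound below, the marginal is fixed, and every comparison answer is determined by the two points and their labels. A comparison can thus be simulated by two label queries, and it suffices to bound label queries. Each domain has an anchor point $x_0$, labeled $-1$, that carries the unassigned mass and is ranked lowest.

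### C.1 Proof of Theorem 7

Let $m=\lfloor(k-2)/10\rfloor$. The domain consists of $x_0$ and the blocks $\{i\}\times\mathbb N$ for $i\in[m]$. Embed $(i,t)$ as $e_i\otimes(1,t,t^2)$, and give $x_0$ its own coordinate. A linear function is then an arbitrary quadratic on each block.

**Inference dimension.** Among any $10m+2$ distinct points, six lie in one block and share a label. Call them $t_1<\dots<t_6$, and suppose they are negative.

Suppose $f(t_3)\le f(t_4)$. Then every quadratic $\phi$ inducing the same record on $t_1,t_3,t_4$ is negative at $t_2$. Indeed, if $\phi$ is convex, then $\phi(t_2)\le\max\{\phi(t_1),\phi(t_3)\}$. If $\phi$ is concave, then $\phi(t_2)\le\phi(t_3)$.

If instead $f(t_3)>f(t_4)$, the mirror argument infers $t_5$. For positive points, apply the same inequalities to $-\phi$. So the inference dimension is at most $10m+2\le k$.

**Targets.** Put mass $p$ uniformly on $[m]\times[q]$, and let $a=4q^2$. For $w\in\{0,\dots,q\}^m$, define

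$$
f_w(i,t)=a^i\big(\tfrac12-(t-w_i)^2\big),\qquad f_w(x_0)=-a^{m+1}.
$$

The point $(i,t)$ is positive exactly when $t=w_i$. On the support, $|f_w(i,t)|\in[a^i/2,\,a^{i+1}/4]$. So comparisons across blocks depend only on the block indices and the labels.

**(a)** Let $p=\min\{1,m\mu/2\}$, and let both oracles answer according to $f_0$. Take $w=te_i$. Then $f_w$ has label error $p/(mq)$ and comparison error at most $(p/m)^2+2p/(mq)$. For large $q$, each such $f_w$ is a $(\nu,\mu)$-target, and so is $f_0$.

These two targets disagree at $(i,t)$, so the learner predicts there with probability at most $2\delta$. Its expected abstention mass on the blocks is thus at least $(1-2\delta)p$. That expectation is also at most $\varepsilon+\delta p$. Hence $\varepsilon\ge p/4$.

For the term $\nu$, use a single point $x_1$ of mass $\nu$, labeled $-1$ and ranked above $x_0$. Both signs of $f(x_1)$ give targets, so the learner abstains at $x_1$ with probability at least $1-2\delta>\delta$. Hence $\varepsilon\ge\nu$.

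**(b)** Let $p=\min\{1,\mu\sqrt m\}$ and $q=\lfloor p/(4\varepsilon)\rfloor$, so that $q\ge8$. Draw $w$ uniformly from $[q]^m$. Labels follow $f_w$. Comparisons follow $f_w$ across blocks and $f_0$ within blocks. Their error is at most $m(p/m)^2\le\mu^2$.

Each point of $[m]\times[q]$ has mass at least $4\varepsilon/m$. A successful learner is therefore exactly right on at least $3m/4$ blocks.

Fix the learner's randomness and all coordinates of $w$ except $w_i$. Consider the run in which every answer from block $i$ is negative, cut off if it attempts more than $q/8$ queries there. It queries at most $q/8$ values of $t$, and its output is right for at most one other value of $w_i$. So the probability that block $i$ gets at most $q/8$ queries and is exactly right is at most $(q/8+1)/q\le1/4$.

With at most $mq/160$ label queries, at most $m/20$ blocks get more than $q/8$ of them. The expected number of exactly right blocks is then at most $0.3m$. By Markov's inequality, the learner succeeds with probability at most $0.4$. Finally, $mq=\Omega(kp/\varepsilon)$.

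**(c)** This is the two-point bound of Kääriäinen (2006). If $\nu\ge4\varepsilon$, give $x_1$ mass $2\nu$, rank it above $x_0$, and let $\Pr[y=+1\mid x_1]=\frac12\pm\frac\varepsilon\nu$. The wrong prediction at $x_1$ costs $4\varepsilon$. Finding the sign requires $\Omega(\nu^2/\varepsilon^2)$ labels. If $\nu<4\varepsilon$, then $r=O(1)$, and at least one query is clearly needed. ∎

### C.2 Hiding Codewords among Decoys

Let $n=\lceil(k/\varepsilon)^{16}\rceil$ and $\eta=n^{-1/8}\le(\varepsilon/k)^2$. Let $(w,y)$ be a pair of random signs, each equal to $+1$ with probability $\alpha\in[\varepsilon,1/2]$. Define

$$
\chi(b)=\mathbb E_w\left[\left(\frac{\Pr[y=b\mid w]}{\Pr[y=b]}\right)^2\right]\in[1,n],\qquad\iota=\mathbb E\ln\chi(y).
$$

We use two choices of this pair.

- **Dense:** $\alpha=1/2$, and $y=w$ with probability $(1+\gamma)/2$. Then $\iota\le\gamma^2$.
- **Sparse:** $y=w$. Then $\iota\le\alpha\ln(e/\alpha)$.

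For $1\le\beta\le k$, let the *code* $\mathcal C$ be a list of $\lceil e^\beta n^7\rceil$ independent words of length $n$, whose entries are iid copies of $w$.

Take $j$ groups, each consisting of $m$ blocks of $n$ points, where $jm\le k/\varepsilon$. In each group, independently, one uniformly random block is *active* and the others are *null*. An active block receives a uniformly random codeword, and its labels are drawn from that codeword coordinatewise according to $y\mid w$. The labels of a null block are iid copies of $y$. All labels are drawn once and then fixed. A classifier *beats* a block if its error rate there is below $\alpha-\eta$.

**Lemma 12.** With probability at least $0.9$, the code has the following property. For every learner making $Q\le\min\{\sqrt n,\ 10^{-4}jm\beta/\iota\}$ label queries, both statements below hold with probability at least $0.8$.

1. The output beats no null block and at most $j/4$ active blocks.
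2. In every null block and every codeword, the fraction of $+1$ entries is within $\eta$ of $\alpha$. In every active block, the labels differ from the codeword on a fraction at most $\Pr[y\ne w]+\eta$.

*Proof.* Statement 2 follows from Hoeffding's inequality and a union bound. It fails with probability less than $0.01$ over the code, and less than $0.01$ over the labels.

**A property of the code.** Let $\tau$ assign labels $b_t$ to distinct points $x_t$ of a block. Define its *cost* as $\sum_t\ln\chi(b_t)$. The likelihood ratio of $\tau$ between an active block and a null block is

$$
Z(\tau)=\frac1{|\mathcal C|}\sum_{w\in\mathcal C}\ \prod_t\frac{\Pr[y=b_t\mid w(x_t)]}{\Pr[y=b_t]} .
$$

Over the choice of the code, the summands are iid and nonnegative, with mean 1 and second moment $e^{\mathrm{cost}(\tau)}$. If the cost is at most $\beta+3\ln n$, Lemma 15 gives $\Pr[Z(\tau)<1-1/n]\le e^{-n^2/2}$. There are $3^n$ assignments. So with probability at least $0.99$, all assignments of at most this cost have $Z(\tau)\ge1-1/n$. Fix such a code.

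Consider any adaptive procedure whose answers from a block always cost at most $\beta+3\ln n$. Each of its transcripts is at least $1-1/n$ times as likely when the block is active as when it is null. The two transcript distributions are therefore within total variation distance $1/n$.

**Null blocks.** For a block and an output $\hat h$, let

$$
S=\frac1n\sum_x\hat h(x)\,(y(x)-\mathbb Ey).
$$

The error rate of $\hat h$ on the block is at least $\alpha-S/2$. So beating the block implies $S>\eta$.

For independent uniform points $x,x'$ of the block, put

$$
\psi=\hat h(x)\hat h(x')(y(x)-\mathbb Ey)(y(x')-\mathbb Ey)\in[-4,4].
$$

Then $\mathbb E\psi=\mathbb ES^2$. In a null block, the case where $x$ is unqueried and $x\ne x'$ contributes zero to this expectation. Hence $\mathbb ES^2\le4(Q+1)/n\le8/\sqrt n$. A null block is thus beaten with probability at most $8n^{-1/4}$, and some null block is beaten with probability at most $0.01$.

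**Active blocks.** Fix a group and let $Q'=100Q/j$. Halt the learner if it attempts more than $Q'$ queries in this group, or as soon as its answers from the group's active block cost more than $\beta$. If it finishes without being halted, query two random points of that block and compute $\psi$. Otherwise set $\psi=0$. The total cost in the active block is always at most $\beta+3\ln n$.

Compare this with the experiment in which the same block has null labels instead. There, the learner's run before any halt for cost is that of a process independent of the active index. It therefore queries at most $Q'/m$ points of the block in expectation. Each new answer has expected cost $\iota$. The probability of halting for cost is at most

$$
\frac{\iota Q'}{m\beta}\le0.01 .
$$

In that experiment we also have $\mathbb E\psi\le8/\sqrt n$, as above.

Now transfer to the true experiment by the total variation bound. The probability of halting for cost is at most $0.01+1/n$, and

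$$
\mathbb E[S^2\,\mathbf 1(\text{not halted})]=\mathbb E\psi\le16/\sqrt n .
$$

So the probability that the group gets at most $Q'$ queries and its active block is beaten is at most $0.01+1/n+16n^{-1/4}\le0.02$.

At most $j/100$ groups get more than $Q'$ queries. The expected fraction of beaten active blocks is therefore at most $0.03$. By Markov's inequality, this fraction exceeds $1/4$ with probability at most $0.12$. ∎

### C.3 Proof of Theorem 8

The class may depend on the parameters, so it suffices to treat $Q_1,Q_2,Q_3$ separately. Theorem 7(c) gives $Q_1$. Let $\ell=C_0\ln n$ for a sufficiently large constant $C_0$, so that in particular $\ell\ge200$. All three terms are $O(k/\varepsilon^2)$, so the restriction $Q\le\sqrt n$ in Lemma 12 is harmless.

In both constructions below, we show that the two statements of Lemma 12 imply that $f^*$ is a $(\nu,\mu)$-target and that the learner fails. By averaging, the learner then fails with probability at least $0.8$ on some fixed instance that has such a target.

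**The term $Q_2$.** If $k<\ell$, then $Q_2\le kr^2=\widetilde O(Q_1)$. Otherwise use the dense pair with

$$
\lambda=\max\{4\varepsilon,\min\{\nu,\mu\}\},\quad\gamma=\frac{4\varepsilon}\lambda,\quad j=1,\quad m=\max\{1,\lfloor\nu/\lambda\rfloor\},\quad\beta=\frac k{C_0}.
$$

Each block has mass $\lambda$, and $m\lambda\le1$.

*The class.* For $t\in[m]$ and $w\in\mathcal C$, consider the classifier that is $-1$ on $x_0$ and on the blocks below $t$, equals $w$ on block $t$, and is $+1$ on the blocks above $t$. Let $\mathcal F$ contain all real functions with one of these sign patterns.

*Inference dimension.* Call a set *free* if none of its points is inferred from the others. Let $u=\lceil\log_2(4n|\mathcal C|)\rceil$. Call $u$ points and a sign pattern on them a *star* if, for each of the points, some codeword differs from the pattern exactly there. A random code has a star with probability at most

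$$
(2n|\mathcal C|\,2^{-u})^u\le2^{-u}.
$$

Fix a code that has no star and satisfies Lemma 12.

A free set omits $x_0$. Its negative points lie in one block, because a negative point forces all lower blocks to be negative. Likewise its positive points lie in one block.

For each point of a free set, some classifier in the class flips that point and no other point of the set. On a given block these witnesses are distinct, and all but at most two are codewords, the exceptions being the constant patterns. So each block contains at most $u+1$ points of the set. The inference dimension is at most $2u+3=O(k/C_0)$, which is at most $k$.

*The instance.* Let $t$ be the active block and $w$ its codeword. Set $f^*(x)=i-t+y(x)/4$ on each null block $i$, set $f^*(x)=w(x)/4$ on block $t$, and set $f^*(x_0)=-m-1$. The oracle orders points first by block and then by label. It errs only within block $t$.

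If $\gamma<1$, then $\lambda=\min\{\nu,\mu\}$. The comparison error is at most $\lambda^2\le\mu^2$, and $L(h^*)\le m\lambda\le\nu$. If $\gamma=1$, the oracle never errs, and $L(h^*)\le(m-1)\lambda\le\nu$. So $f^*$ is a $(\nu,\mu)$-target in both cases.

Under the statements of Lemma 12, no block is beaten, since $j=1$. Therefore

$$
L(\hat h)\ge\frac{m\lambda}2-\eta,\qquad L(h^*)\le\frac{m\lambda}2-2\varepsilon+\eta,
$$

and the learner fails. Since $m\lambda=\Omega(\nu+\varepsilon)$, the number of queries required is

$$
\Omega(m\beta/\gamma^2)=\Omega(k\,m\lambda\cdot\lambda/\varepsilon^2)=\Omega(Q_2).
$$

**The term $Q_3$.** If $s<\ell$, then $Q_3=\widetilde O(\frac k\varepsilon\min\{1,\mu\sqrt k\})$. This is either covered by Theorem 7(b) or is $\widetilde O(k)=\widetilde O(Q_2)$. Otherwise set

$$
m=\lfloor s/\ell\rfloor,\qquad j=\lfloor k/(m\ell)\rfloor,\qquad\beta=m,\qquad p=\min\{1,\ \mu m\sqrt{j/2}\}.
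$$

By the definition of $s$, we have $m\varepsilon\le\nu/100$ and $m\varepsilon^2\le\mu^2/100$. Also $jm\ge k/(2\ell)$ and $m\ge s/(2\ell)$, so $kp/\varepsilon=\widetilde\Omega(Q_3)$.

If $p<4m\varepsilon$, then $kp/\varepsilon=O(kr)=O(Q_2)$, and we are done. Otherwise use the sparse pair with $\alpha=2m\varepsilon/p$, and spread mass $p$ uniformly over the blocks. Fix a code that satisfies Lemma 12.

*The class.* Give each entry $w$ of the code a linear order $\pi_w$ on the block that puts its positives above its negatives. Choose these orders independently and uniformly. Let $\mathcal F$ contain all $f$ with $f(x_0)<0$ that have the following form in every group:

- On one block, $f$ has the labels of some $w\in\mathcal C$ and the strict order $\pi_w$.
- On every other block, $f$ is negative and takes at most two values.

*Inference dimension.* A free set has at most three points in a block of the second kind. Indeed, any three such points include a tie, and a tie forces the whole block to be negative.

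Let $v=\lceil\log_2(n|\mathcal C|^2)\rceil+2$ and $u=2v+1$. Suppose a free set has $u$ points in a block of the first kind, with codeword $w$. For each of them, the other $u-1$ have distinct values, which forces the block to be of the first kind. So there are distinct codewords $w_1,\dots,w_u$, where $w_i$ differs from $w$ on these points only at the $i$-th, and $\pi_{w_i}$ agrees with $\pi_w$ on the rest.

At least $v$ of the remaining $u-1$ points share a label. For fixed points and codewords, these agreements therefore have probability at most $(1/v!)^u\le2^{-(v-1)u}$. There are at most $(n|\mathcal C|^2)^u$ choices of points and codewords. So some choice of the orders admits no such configuration, and we fix it. The inference dimension is then at most

$$
3jm+ju+1=O(jm\ln n)\le jm\ell\le k .
$$

*The instance.* Call a point *marked* if its label is $+1$. The oracle puts marked points above unmarked ones. It orders points with equal labels by a fixed enumeration of the blocks, and reports ties within a block.

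The target $f^*$ is positive exactly on the marked points of active blocks. It uses the oracle's order with two changes. First, these positive points move above the marked points of null blocks. Second, ties within an active block are broken by $\pi_w$. Thus $f^*\in\mathcal F$.

By statement 2 of Lemma 12, the marked points have mass at most $2\alpha p=4m\varepsilon$. Those in active blocks have mass at most $4\varepsilon$. So $L(h^*)\le4m\varepsilon\le\nu$, and the comparison error is at most

$$
j\Big(\frac p{jm}\Big)^2+2\cdot4\varepsilon\cdot4m\varepsilon\le\frac{\mu^2}2+0.32\mu^2\le\mu^2 .
$$

The active blocks have total mass $p/m$. By statement 1 and then statement 2,

$$
L(\hat h)\ge\alpha\Big(p-\frac p{4m}\Big)-\eta,\qquad L(h^*)\le\alpha\Big(p-\frac pm\Big)+\eta .
$$

The excess error is at least $\frac32\varepsilon-2\eta>\varepsilon$, so the learner fails. The number of queries required is

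$$
\Omega\Big(\frac{jm^2}{\alpha\ln(e/\alpha)}\Big)=\widetilde\Omega(kp/\varepsilon)=\widetilde\Omega(Q_3).\qquad∎
$$

## Appendix D. Additional Theorems and Lemmas

We use Sauer's lemma and the Chernoff, Hoeffding and Bernstein inequalities in their standard forms, together with the following published results.

**Lemma 13** (Ailon and Mohri, 2008). Fix a tournament whose vertices are split into positives and negatives. Suppose it ranks a negative above a positive on $W$ pairs. Then randomized Quicksort, run on this tournament, does so on at most $2W$ pairs in expectation.

**Lemma 14** (Blumer et al., 1989). Let $\mathcal H$ have VC dimension $d$, let $h^*\in\mathcal H$, and let $\varepsilon\le1$. Draw at least $C(d+1)\ln(2/\varepsilon)/\varepsilon$ iid points from $P$. With probability at least $0.99$, every $h\in\mathcal H$ that agrees with $h^*$ on them has $P(h\ne h^*)\le\varepsilon$.

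**Lemma 15** (Maurer, 2003). Let $X_1,\dots,X_m$ be iid and nonnegative with finite second moment. For $t>0$,

$$
\Pr\Big[\frac1m\sum_iX_i\le\mathbb EX_1-t\Big]\le\exp\Big(-\frac{mt^2}{2\,\mathbb EX_1^2}\Big).
$$
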